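# THE COST OF LOG-LIPSCHITZ SAMPLING WITH CONJUGATION-INVARIANT MOVES

Claude

*Autonomous unpublished manuscript*

Păun's bound for the hybrid Metropolis chain requires of the target only a lower bound $f$ on the ratios of probabilities of neighbouring states. We determine, up to a polynomial factor, how many evaluations of the unnormalized target the best algorithm needs under this hypothesis, when the set of moves is invariant under conjugation. The answer is $1/\omega$, where $\omega$ is the least overlap of such a target with the uniform distribution. It is attained by a Metropolis chain run on a mixture of the target and the uniform distribution; the analysis rests on Plünnecke's inequality. An example shows that the invariance cannot be dropped. We find the exponential rate of $\omega$ on $\{0,1,\ldots,h\}^n$ and bound it on the set $\mathbb S_n$ of permutations. On $\{0,1\}^n$ with $f=\frac12$, the optimal cost is $(1.0146\ldots)^n$ up to polynomial factors, against $1.5^n$ in Păun's bound.

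*AMS 2020 Subject Classification:* 60J10, 65C05, 68Q17, 11B30.

*Key words:* hybrid Metropolis chain, ergodicity coefficient, query complexity, Plünnecke's inequality, Poincaré inequality, exact sampling.

## 1. PLÜNNECKE'S INEQUALITY IN ACTION

Suppose that a move changes the target probability by a factor of at most $g=1/f$. By [10, Theorem 2.5], the hybrid Metropolis chain with branching numbers $r_1,\ldots,r_t$ is then close to its limit after a number of sweeps of order

$$\prod_{l=1}^t\frac{1+(r_l-1)g}{r_l}.\tag{1.1}$$

Remark 2.6(c) of [10] asks whether this is best possible, and that article closes by suggesting that homogeneous chains are too restrictive for fast sampling. We therefore ask what an arbitrary algorithm can do under the same hypothesis. The answer is Theorem 2.4, and earlier work is discussed in Remark 2.5. This section supplies the inequality behind it.

Let $S$ be a finite set with $r=|S|\ge2$. Let $T$ be a set of permutations of $S$, called *moves*, such that

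(M1) $s^{-1}\in T$, $\forall s\in T$;

(M2) the graph on $S$ with edges $\{x,sx\}$, $x\in S$, $s\in T$, is connected;

(M3) $ss's^{-1}\in T$, $\forall s,s'\in T$.

These conditions are assumed unless stated otherwise. They hold for every finite group with a symmetric generating set which is a union of conjugacy classes, and for every transitive action of such a group. In particular, they hold for the two state spaces of [10] (see Section 3).

Set $m=|T|$. Let $\operatorname{dist}$ be the graph distance and $d$ the diameter. The group $\Gamma$ generated by $T$ is transitive on $S$. By (M3), $\gamma T=T\gamma$, $\forall\gamma\in\Gamma$, so $\Gamma$ consists of automorphisms of the graph.

Vectors are indexed by $S$. We write $\vee$ and $\wedge$ for the entrywise maximum and minimum, $u$ for the uniform distribution, and $\pi(\varphi)=\sum_x\pi_x\varphi_x$. Let $0<f<1$ and $g=1/f$.

*Definition* 1.1. A positive vector $w$ is *admissible* if $w_{sx}\ge fw_x$, $\forall x\in S$, $\forall s\in T$. We denote by $\Pi_f$ the set of admissible probability distributions.

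Equivalently, $\ln w$ is $(\ln g)$-Lipschitz. Sums and maxima of admissible vectors are admissible.

*Definition* 1.2. For probability distributions $\mu,\nu$, let $\alpha(\mu,\nu)=\sum_x\min(\mu_x,\nu_x)$ (the Dobrushin ergodicity coefficient of the matrix with rows $\mu$ and $\nu$). Set

$$\omega=\min_{\pi\in\Pi_f}\alpha(\pi,u)\in(0,1].$$

For a nonnegative vector $\nu$, define

$$(D\nu)_x=\max\Big(\nu_x,\ \frac{fd}{d+1}\max_{s\in T}\nu_{sx}\Big).$$

The next result is a weighted form of Plünnecke's inequality [12]. The proof adapts the argument of Petridis [11], in its known formulation by submodularity.

THEOREM 1.3. *Let $\emptyset\ne A\subseteq S$. Let $\nu$ minimize $\|D\nu\|_1$ among the probability distributions supported in $A$, and let $K$ be the minimum. Then $\|D^k\nu\|_1\le K^k$, $\forall k\ge0$.*

*Proof.* For $\eta\ge0$, set $\Phi(\eta)=\|D\eta\|_1-K\|\eta\|_1$. Since $D(\eta\vee\xi)=D\eta\vee D\xi$ and $D(\eta\wedge\xi)\le D\eta\wedge D\xi$, we have

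$$\Phi(\eta\vee\xi)+\Phi(\eta\wedge\xi)\le\Phi(\eta)+\Phi(\xi).\tag{1.2}$$

For $\gamma\in\Gamma$, set $\eta^\gamma_x=\eta_{\gamma x}$. From $\gamma T=T\gamma$ we obtain $D(\eta^\gamma)=(D\eta)^\gamma$. Hence $\Phi(c\eta^\gamma)=c\Phi(\eta)$, $\forall c>0$.

Call the vectors $c\nu^\gamma$ *copies* of $\nu$. If $\xi$ is a copy, then $\Phi(\xi)=0$. Moreover, $\Phi(\eta\wedge\xi)\ge0$ for every $\eta\ge0$, because $\eta\wedge\xi$ is supported in a translate of $A$. By (1.2), $\Phi(\eta\vee\xi)\le\Phi(\eta)$.

By induction, $\Phi\le0$ on every finite maximum of copies. The vector $D^k\nu$ is such a maximum, so $\|D^{k+1}\nu\|_1\le K\|D^k\nu\|_1$. $\square$

For a probability distribution $\pi$ and a real vector $\varphi$, define

$$\mathcal E_\pi(\varphi)=\sum_{x\in S}\sum_{s\in T}\min(\pi_x,\pi_{sx})(\varphi_x-\varphi_{sx})^2.$$

The main result of this section derives a Poincaré inequality from $\omega$, which is a concentration quantity. Implications of this type are known under curvature assumptions (see [9] and, for Markov chains, [2]). Here Theorem 1.3 takes their place.

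THEOREM 1.4. *Let $\pi\in\Pi_f$ and let $\varphi$ be a real vector.*

(i) *If the support $A$ of $\varphi$ satisfies $u(A)\le\omega/2$, then $\pi(\varphi^2)\le\dfrac{7d^2}{\omega}\mathcal E_\pi(\varphi)$.*

(ii) *In general, $\pi(\varphi^2)\le\dfrac1\omega\big(14d^2\mathcal E_\pi(\varphi)+4u(\varphi^2)\big)$.*

(iii) *If $\pi\ge au$, where $a>0$, then $\operatorname{Var}_\pi\varphi\le\dfrac{16d^2}{a\omega}\mathcal E_\pi(\varphi)$.*

*Proof.* We may suppose that $\varphi\ne0$.

(i) Take $\nu$ and $K$ from Theorem 1.3, and set

$$w_x=\max_{y\in S}f^{\operatorname{dist}(x,y)}\nu_y.$$

Then $w$ is admissible, $\|w\|_1\ge1$, and $w\le(1+1/d)^dD^d\nu\le\mathrm e\,D^d\nu$. Since $D^d\nu\ge\nu$, the mass of $D^d\nu$ outside $A$ is at most $K^d-1$. Therefore,

$$\omega\le\alpha\Big(\frac w{\|w\|_1},u\Big)\le u(A)+\sum_{x\notin A}w_x\le\frac\omega2+\mathrm e(K^d-1).$$

It follows that

$$K-1\ge\ln K\ge\frac1d\ln\Big(1+\frac\omega{2\mathrm e}\Big)\ge\frac\omega{7d}.\tag{1.3}$$

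Now set $\mu_x=\pi_x\varphi_x^2$. Let $y=sx$ and $b=\min(\pi_x,\pi_y)$. We have $f\pi_y\le b\le\pi_x$ and

$$\varphi_y^2\le\Big(1+\frac1d\Big)\varphi_x^2+(1+d)(\varphi_x-\varphi_y)^2.$$

Hence

$$\frac{fd}{d+1}\mu_y-\mu_x\le b\Big(\frac d{d+1}\varphi_y^2-\varphi_x^2\Big)\le db(\varphi_x-\varphi_y)^2.$$

Since $\mu$ is supported in $A$, summation gives

$$(K-1)\pi(\varphi^2)\le\|D\mu\|_1-\|\mu\|_1\le d\,\mathcal E_\pi(\varphi).$$

Together with (1.3), this proves (i).

(ii) Set $\tau=(2u(\varphi^2)/\omega)^{1/2}$ and $\zeta=(|\varphi|-\tau)\vee0$. By Markov's inequality, (i) applies to $\zeta$. It remains to use $\varphi^2\le2\zeta^2+2\tau^2$ and $\mathcal E_\pi(\zeta)\le\mathcal E_\pi(\varphi)$.

(iii) We first recall the path argument for transitive graphs (see, e.g., [8, Chapter 13]). Join two independent uniform states $X,Y$ by a uniformly chosen geodesic. Its law is $\Gamma$-invariant, so it leaves any given vertex with probability at most $d/r$. By the Cauchy–Schwarz inequality,

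$$2\operatorname{Var}_u\varphi=\mathbf E(\varphi_X-\varphi_Y)^2\le d^2\mathcal E_u(\varphi)\le\frac{d^2}a\mathcal E_\pi(\varphi).$$

Now apply (ii) to $\varphi-u(\varphi)$ and use $a\le1$. $\square$

## 2. A LOWER BOUND AND CHAINS WHICH NEARLY ATTAIN IT

An *algorithm* knows $S$, $T$, and $f$. It may evaluate an unknown admissible vector $w$ at any states, chosen adaptively and at random. Its *cost* is the supremum over $w$ of the expected number of evaluations; other operations are exact and are not counted. Set $Z=\|w\|_1$. The *target* is $w/Z$.

The model includes nonhomogeneous and nonreversible chains. It also includes the chains of [10, Theorem 2.8], whose last factor reads a whole block of states.

*Definition* 2.1. An algorithm is a *sampler* if, for every admissible $w$, its output law $p$ satisfies $\|p-w/Z\|_1\le\frac12$. It is an *exact sampler* if always $p=w/Z$. It is an *estimator* if, for every admissible $w$, it returns a number in $[Z/2,2Z]$ with probability at least $\frac34$.

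The lower bounds come from the standard device of hiding a bump (see, e.g., [5] and [7]).

THEOREM 2.2. *Assume only* (M1), (M2), *and that the graph is vertex-transitive. Let $w\ge1$ be admissible with $Z\ge5r$, and let $B=\{x\mid w_x>1\}$. Then every sampler and every estimator has cost at least $\dfrac1{2u(B)}-1$.*

*Proof.* Let $N<\infty$ be the cost, and let $\gamma$ be a uniform automorphism of the graph. Run the algorithm, with the same random choices, on the constant vector $1$ and on $w^\gamma$. The first run is independent of $\gamma$, and each state lies in $\gamma^{-1}B$ with probability $u(B)$. The runs coincide unless the first one evaluates a state of $\gamma^{-1}B$, which has probability at most $Nu(B)$.

For a sampler, the second run thus returns a state of $\gamma^{-1}B$ with probability at most $(N+1)u(B)$. Its target gives this set mass at least $1-r/Z\ge\frac45$. Hence $(N+1)u(B)\ge\frac45-\frac14>\frac12$.

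For an estimator, a correct answer is at most $2r$ in the first run and at least $5r/2$ in the second. The runs therefore differ with probability at least $\frac12$, so $Nu(B)\ge\frac12$. $\square$

Next, we define two chains for a target $\pi\in\Pi_f$. The *lazy Metropolis chain* $M$ chooses $s\in T$ uniformly and moves from $x$ to $sx$ with probability $\frac12\min(1,\pi_{sx}/\pi_x)$.

For the second chain, partition $T$ into nonempty sets $T_1,\ldots,T_t$, each closed under inversion. Set $r_l=|T_l|+1$ and $R=\max_lr_l$. Let $P_l$ perform each move $s\in T_l$ from $x$ with probability

$$\frac1{f+r_l-1}\min\Big(1,\frac{\pi_{sx}}{\pi_x}\Big),$$

and stay at $x$ otherwise. Set $P=P_1P_2\cdots P_t$. For the partitions in Section 3, this is the *hybrid Metropolis chain* of [10, Section 3] with the common bound $f$. The matrices $M,P_1,\ldots,P_t$ are reversible with respect to $\pi$.

THEOREM 2.3. *Let $\pi\in\Pi_f$ with $\pi\ge au$, $a>0$. Let $p$ be a probability distribution and $\chi=\max_x(p_x/\pi_x)^{1/2}$. Then, $\forall k\ge0$,*

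(i) $\|pM^k-\pi\|_1\le\chi\exp\Big(-\dfrac{a\omega k}{64md^2}\Big)$;

(ii) $\|pP^k-\pi\|_1\le\chi\exp\Big(-\dfrac{af\omega k}{128t^2R^2d^2}\Big)$.

*Here $\chi\le(r/a)^{1/2}$, and $\chi\le a^{-1/2}$ if $p=u$.*

*Proof.* Use the scalar product and the norm $\|\cdot\|$ of $L^2(\pi)$. The vector $\varphi=p/\pi-1$ has mean zero, and $\|p-\pi\|_1\le\|\varphi\|\le\chi$. A step with a reversible matrix $Q$ replaces $\varphi$ by $Q\varphi$.

(i) The spectrum of $M$ is nonnegative, and $\langle\varphi,(I-M)\varphi\rangle=\mathcal E_\pi(\varphi)/(4m)$ for every real vector $\varphi$. Apply Theorem 1.4(iii).

(ii) We compare a sweep with its factors (for comparisons of scan orders, see also [3]). Set

$$\varphi_0=\varphi,\quad\varphi_l=P_l\varphi_{l-1},\quad e_l=\langle\varphi_{l-1},(I-P_l)\varphi_{l-1}\rangle,\quad E=\sum_{l=1}^te_l.$$

The diagonal entries of $P_l$ are at least $f/R$, so its spectrum lies in $[-1+2f/R,1]$. Consequently,

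$$\|\varphi_0\|^2-\|\varphi_t\|^2\ge\frac{2f}RE\quad\text{and}\quad\|\varphi_l-\varphi_{l-1}\|^2\le2e_l.$$

The seminorm $\langle\cdot,(I-P_l)\cdot\rangle^{1/2}$ is at most $\sqrt2\|\cdot\|$. By the triangle inequality,

$$\langle\varphi,(I-P_l)\varphi\rangle^{1/2}\le\sqrt{e_l}+2\sum_{j<l}\sqrt{e_j}\le2\sqrt{tE}.$$

Squaring and summing over $l$, we obtain $\mathcal E_\pi(\varphi)/(2R)\le4t^2E$. By Theorem 1.4(iii),

$$\|\varphi_t\|^2\le\Big(1-\frac{af\omega}{64t^2R^2d^2}\Big)\|\varphi_0\|^2.$$

Iteration gives (ii). $\square$

A general target does not dominate a fixed multiple of $u$. We arrange this by adding a constant to $w$, and undo the change by rejection. This gives the main result of the article.

THEOREM 2.4. *Assume* (M1)–(M3), *and set $L=\ln r+d\ln g$.*

(i) *Every sampler and every estimator has cost at least $\dfrac1{10\omega}-1$.*

(ii) *There are an exact sampler and an estimator of cost at most $\dfrac{Cmd^2L^2}\omega$, where $C$ is an absolute constant.*

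*Proof.* (i) Choose $\mu\in\Pi_f$ with $\alpha(\mu,u)=\omega$, and set $w=1\vee5r\mu$. Then $w$ is admissible, $Z\ge5r$, and

$$u(\{x\mid w_x>1\})\le\sum_x\min(5\mu_x,u_x)\le5\omega.$$

Apply Theorem 2.2.

(ii) Set $\pi=w/Z$, $\bar w=Z/r$, and $\varepsilon=f^d/r^2$. For $c>0$, define

$$a(c)=\frac c{c+\bar w},\qquad\pi^c=\frac{w+c}{Z+rc}=a(c)u+(1-a(c))\pi\in\Pi_f.$$

A *trial at level $c$* runs $M$ for the target $\pi^c$ from a uniform state, and then accepts the final state $X$ with probability $w_X/(w_X+c)$. It does not require $Z$.

If $X$ had law $\pi^c$, the trial would reject with probability $a(c)$ and accept $x$ with probability $(1-a(c))\pi_x$. When $a(c)\ge\frac13$, Theorem 2.3(i) shows that $O(md^2\omega^{-1}\ln(2/\delta))$ evaluations bring the law of the outcome within $\delta$ of this ideal law in $\|\cdot\|_1$. We call $\delta$ the *precision* of the trial.

*Step 1. The level.* Fix $x_0\in S$. Set $J=\lceil2d\log_2g\rceil$ and $c_j=2^{-j}g^dw_{x_0}$, so that $c_0\ge\bar w\ge c_J$.

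For $j=0,1,\ldots$, perform $O(\ln((J+1)/\varepsilon))$ independent trials at level $c_j$ with precision $\frac1{24}$. By Hoeffding's inequality, if $a(c_j)\ge\frac13$, the rejection frequency is within $\frac1{12}$ of $a(c_j)$ except with probability $\varepsilon/(8(J+1))$. Stop when this frequency is at most $\frac7{12}$ or when $j=J$. Let $c$ be the last level.

Initially, $a(c_0)\ge\frac12$. If the estimate at $c_j$ is accurate and we continue, then $a(c_j)>\frac12$, so $a(c_{j+1})>\frac13$. If it is accurate and we stop, then $a(c_j)\le\frac23$. Thus, with probability at least $1-\varepsilon/8$,

$$\tfrac13\le a(c)\le\tfrac23,\quad\text{i.e.,}\quad Z/2\le rc\le2Z.$$

Returning $rc$ gives an estimator.

*Step 2. An approximate sample.* Perform $k=\lceil\log_{3/2}(8/\varepsilon)\rceil$ new trials at level $c$ with precision $\varepsilon/(4k)$. Return the first accepted state, or $x_0$ if there is none. Let $\tilde\pi$ be the output law of Steps 1 and 2.

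There are three sources of error: a bad level, the imprecision of the trials, and $k$ rejections. Each contributes at most $\varepsilon/4$ to $\|\tilde\pi-\pi\|_1$. Since $\pi_x\ge f^d/r$, $\forall x\in S$, we obtain $\tilde\pi\le(1+1/r)\pi$.

Both $J+1$ and $\ln(1/\varepsilon)$ are $O(L)$. Hence the two steps use $O(md^2L^2/\omega)$ evaluations on every run.

*Step 3. An exact sample.* With probability $r/(r+1)$, run Steps 1 and 2. Otherwise, evaluate $w$ everywhere, compute $\tilde\pi$, and sample from the probability distribution $(r+1)\pi-r\tilde\pi$. The output law is $\pi$, and the second branch adds less than $1$ to the cost. $\square$

*Remark* 2.5. (a) By Theorem 2.3(ii), the hybrid chain $P$ can replace $M$ in this proof; the factor $md^2$ becomes $gt^3R^2d^2$. Apart from the rare branch of Step 3, the algorithm only runs the chain and counts rejections. It can use any positive lower bound for $\omega$, with the corresponding cost.

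(b) The closest result known to us is [14]. It concerns Gaussian measures tilted by $\mathrm e^F$, with $F$ a $\lambda$-Lipschitz function, and gives the dimension-free cost $\exp((\frac18+o(1))\lambda^2)$ of exact sampling. It also shows that, up to a constant factor, this is the cost of finding a region of large mass. Theorem 2.4 proves that principle, up to a polynomial factor, for all finite spaces satisfying (M1)–(M3). It needs no product structure and no knowledge of the extremal targets. For smooth Euclidean targets, [5] determines the cost up to a constant in the exponent, and [7] gives rates in fixed dimension.

(c) Mixing with a flat distribution is familiar from defensive importance sampling [6], and small densities are also raised in [5]. The rare exhaustive correction in Step 3 is a known device (see [4]).

The lower bound uses only transitivity. The next example, a Cayley graph of a lamplighter group, shows that the upper bound needs more.

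THEOREM 2.6. *For all large $n$, there is a vertex-transitive graph satisfying* (M1) *and* (M2), *with $m=8$, $d\le3n$, and $\ln r=O(n)$, such that, for $f=\frac12$,*

(i) $1/\omega\le4n\,2^{2n/3}$;

(ii) *every sampler and every estimator has cost at least $2^{4n/5}/(640n)-1$.*

*Proof.* A state is a pair $(i,\eta)$, where $i$ is a vertex of the cycle $\mathbb Z_{2n}$ and $\eta$ labels the edges of the cycle by elements of $\mathbb Z_4$. A move takes $i$ one step left or right and adds a prescribed element of $\mathbb Z_4$ to the label crossed. Rotations and additions of a fixed labelling are automorphisms, and together they act transitively. A tour of the cycle can turn any labelling into any other, so $d\le3n$.

(i) Let $\pi\in\Pi_{1/2}$, $v=\pi/u$, and $\theta=2^{2n/3}$. Let $\mathbf E$ denote the average over $\eta$. After a rotation, $F(\eta)=v(0,\eta)$ satisfies $\mathbf EF\ge1$. It suffices to prove that

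$$\mathbf E\min(1,v(i,\cdot))\ge\frac1{2\theta}\quad\text{for }i=0\text{ or }i=n.$$

*Case* 1. $\max F\ge\theta^2$. A tour gives $F\ge2^{-2n}\theta^2=1/\theta$ everywhere.

*Case* 2. $\mathbf E(F1_{\{F\le\theta\}})\ge\frac12$. Use $\min(1,F)\ge F/\theta$ on $\{F\le\theta\}$.

*Case* 3. Otherwise, $G=F1_{\{F>\theta\}}$ satisfies $\mathbf EG>\frac12$ and $G<\theta^2$. Write $\eta=(\eta',\eta'')$ for the labels on the two paths from $0$ to $n$, and set

$$U(\eta')=\max_{\eta''}G(\eta',\eta''),\qquad V(\eta'')=\max_{\eta'}G(\eta',\eta'').$$

Since $G\le\sqrt{UV}$, we have $\mathbf E\sqrt U\cdot\mathbf E\sqrt V>\frac12$. By symmetry, suppose that $\mathbf E\sqrt U\ge\frac12$. Walking along the path which carries $\eta''$ gives $v(n,\eta)\ge\theta^{-3/2}U(\eta')$. The nonzero values of $U$ lie in $(\theta,\theta^2)$, so $\min(1,\theta^{-3/2}U)\ge\sqrt U/\theta$. This proves (i).

(ii) Let $j$ be the largest integer with $2^{n-5j}\ge10n$. Let $|i|$ be the distance from $i$ to $0$ on the cycle. Set $w(i,\eta)=2^{n-j-|i|}$ if $|i|\le n-j$ and $\eta$ vanishes on the $2j$ edges nearest to the vertex $n$. Set $w(i,\eta)=1$ otherwise.

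A move across one of these $2j$ edges joins two states with $w=1$. Every other move preserves their labels. Hence $w$ is admissible. Further,

$$\frac Zr\ge\frac{16^{-j}2^{n-j}}{2n}\ge5\quad\text{and}\quad u(\{w>1\})\le16^{-j}\le320n\,2^{-4n/5}.$$

Apply Theorem 2.2. $\square$

## 3. SPECIAL CASES

We now estimate $\omega$ for the two state spaces of [10].

On $S=\{0,1,\ldots,h\}^n$, let $T_l$ consist of the additions of a nonzero residue modulo $h+1$ to coordinate $l$. Here $t=d=n$, $r_l=h+1$, and $m=nh$.

On $S=\mathbb S_n$, let $T_l$ consist of the maps $\sigma\mapsto\sigma\circ(l,j)$, $l<j\le n$. Here $t=d=n-1$, $r_l=n-l+1$, and $m=\binom n2$.

In both cases, $T=T_1\cup\cdots\cup T_t$ satisfies (M1)–(M3). For fixed $f$ and $h$, the optimal cost is therefore $1/\omega$ up to a polynomial in $n$. The hybrid chain attains it in the sense of Remark 2.5(a).

Set $\beta=\ln g$. For $0<a<1$ and an integer $q\ge2$, define

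$$\rho=\rho(a)=\frac{\ln(1+a(g-1))}{\ln g},\qquad\kappa(a)=\rho\ln\frac\rho a+(1-\rho)\ln\frac{1-\rho}{1-a},$$

$$\kappa_q=\kappa_q(g)=\max_{1\le k<q}\kappa(k/q).$$

The number $\kappa(a)$ is the Chernoff information [1] between a uniform distribution and the one obtained by giving a fraction $a$ of the points $g$ times the weight of the others.

THEOREM 3.1. (i) *We have $\kappa_q\le\ln\cosh(\beta/4)$, and $\kappa_q\to\ln\cosh(\beta/4)$ as $q\to\infty$.*

(ii) *On both state spaces,*

$$\omega\ge\exp\Big(-\sum_{l=1}^t\kappa_{r_l}-\frac{\beta\sqrt t}4\Big).$$

*Proof.* (i) Let $\psi(z)=\ln\frac{\sinh(z/2)}{z/2}$. This is the logarithm of the Laplace transform of the uniform law on $[-\frac12,\frac12]$. Thus, for $z>0$, it is increasing and convex, and $0<\psi(z)<z/2$. From $a=(g^\rho-1)/(g-1)$ we obtain

$$\begin{aligned}\ln\frac\rho a&=\frac{(1-\rho)\beta}2+\psi(\beta)-\psi(\rho\beta),\\ \ln\frac{1-\rho}{1-a}&=-\frac{\rho\beta}2+\psi(\beta)-\psi((1-\rho)\beta).\end{aligned}\tag{3.1}$$

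Hence $\kappa(a)=\psi(\beta)-\rho\psi(\rho\beta)-(1-\rho)\psi((1-\rho)\beta)$. Since $z\psi(z)$ is convex, the maximum is reached at $\rho=\frac12$. It equals $\psi(\beta)-\psi(\beta/2)=\ln\cosh(\beta/4)$. The limit follows by continuity.

(ii) As in [10], let $\Delta_l$ be the partition of $S$ according to the first $l-1$ coordinates. A block of $\Delta_l$ splits into $r_l$ blocks of $\Delta_{l+1}$, its *children*. Any two of them are matched bijectively by edges. So, for $\pi\in\Pi_f$, the conditional distribution of the children is proportional to a vector of $[1,g]^{r_l}$. It is therefore a mixture of distributions proportional to nonconstant vectors of $\{1,g\}^{r_l}$. (The uniform distribution is itself such a mixture.)

The function $\alpha(\pi,u)$ is concave in each conditional distribution when the others are fixed. We may thus replace these distributions, one at a time, by two-valued ones without increasing $\alpha(\pi,u)$. (This reduction is familiar from semi-random sources [13].) We keep the name $\pi$; admissibility is no longer needed.

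Each block now has a fraction $a$ of *heavy* children. The ratio of its conditional distribution to the uniform one is $g^{1-\rho(a)}$ on these and $g^{-\rho(a)}$ on the others. Define a distribution $W$ on $S$ by descending through the partitions as follows. With probability $\rho(a)$, choose a heavy child uniformly; otherwise choose one of the other children uniformly.

Let $\xi_l$ be the indicator that the $l$th child is heavy, minus its conditional probability under $W$. Set $\Xi=\xi_1+\cdots+\xi_t$. Then

$$\ln\frac\pi u=\beta\Xi,\quad\mathbf E_W\Xi=0,\quad\mathbf E_W\Xi^2\le\frac t4,\quad\mathbf E_W\ln\frac Wu\le\sum_l\kappa_{r_l}.$$

By Jensen's inequality,

$$\ln\alpha(\pi,u)\ge\mathbf E_W\ln\frac{\pi\wedge u}W=-\mathbf E_W\ln\frac Wu-\frac\beta2\mathbf E_W|\Xi|.$$

This proves (ii). $\square$

First, consider the product space.

THEOREM 3.2. *Let $S=\{0,1,\ldots,h\}^n$. Then*

$$\mathrm e^{n\kappa_{h+1}}\le\frac1\omega\le\mathrm e^{n\kappa_{h+1}+\beta\sqrt n/4}.$$

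*If $h=1$, then*

$$\omega=\sum_{k=0}^n\binom nk\min\Big(\frac1{2^n},\frac{g^k}{(1+g)^n}\Big),$$

*and, for fixed $f$, $1/\omega$ is of order $\sqrt n\,\mathrm e^{n\kappa_2}$.*

*Proof.* The upper bound is Theorem 3.1(ii). For the lower bound, choose $a=k/(h+1)$ with $\kappa(a)=\kappa_{h+1}$. Let $\pi$ be the product distribution giving weight $g$ to $k$ fixed letters and weight $1$ to the others. It is admissible. In the notation of the preceding proof,

$$\ln\frac Wu=n\kappa(a)+\lambda\Xi,\qquad\lambda=\ln\frac{\rho(1-a)}{a(1-\rho)},$$

and $0<\lambda<\beta$ by (3.1). Consequently,

$$\alpha(\pi,u)=\mathrm e^{-n\kappa(a)}\,\mathbf E_W\min\big(\mathrm e^{-\lambda\Xi},\mathrm e^{(\beta-\lambda)\Xi}\big)\le\mathrm e^{-n\kappa(a)}.\tag{3.2}$$

If $h=1$, every distribution produced by the reduction in Theorem 3.1(ii) is a rearrangement of this $\pi$, so $\omega=\alpha(\pi,u)$. Under $W$, the variable $\Xi$ is a centred binomial. By the local limit theorem, the expectation in (3.2) is of order $n^{-1/2}$. $\square$

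Second, consider permutations.

THEOREM 3.3. *Let $S=\mathbb S_n$ and $n\to\infty$.*

(i) *If $f$ is fixed, then $\cosh(\beta/8)^{n-o(n)}\le1/\omega\le\cosh(\beta/4)^{n+o(n)}$.*

(ii) *If $f=n^{-c}$ with $c\ge2$ fixed, then $1/\omega=(n!)^{1-1/c}\,\mathrm e^{O(n)}$.*

*Proof.* (i) The upper bound follows from Theorem 3.1.

For the lower bound, fix $q\ge2$. Let $U$ be the uniform distribution on $\mathbb Z_q^n$. Let $V$ be the product distribution from the proof of Theorem 3.2, with $h+1=q$ and with $\sqrt g$ in place of $g$. Define $z(\sigma)=(\sigma(i)-i\bmod q)_{1\le i\le n}$, and let $\pi_\sigma$ be proportional to $V_{z(\sigma)}$. A transposition changes at most two coordinates of $z(\sigma)$, so $\pi\in\Pi_f$.

The image $H$ of this map consists of the words $z$ for which $(i+z_i\bmod q)_i$ is a rearrangement of $(i\bmod q)_i$. All fibres over $H$ have the same size. By (3.2),

$$\alpha(\pi,u)=\alpha\big(V(\cdot\mid H),U(\cdot\mid H)\big)\le\frac{\mathrm e^{-n\kappa_q(\sqrt g)}}{\min(U(H),V(H))}.$$

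Split the first $q\lfloor n/q\rfloor$ positions into their $q$ residue classes. A word belongs to $H$ if it has the same letter counts on all these classes and is zero on the remaining positions. Under either $U$ or $V$, the most likely vector of counts on a class has probability at least $(n+1)^{-q}$. Hence

$$\min(U(H),V(H))\ge(n+1)^{-q^2}(qg)^{-q}.$$

Let $n\to\infty$ and then $q\to\infty$, using Theorem 3.1(i).

(ii) Every fraction $a=k/r_l$ has the form $n^{-x}$ with $0<x\le1$. We have $a\le\rho(a)\le\ln(2ag)/\beta$. Since $c\ge2$,

$$\kappa(a)\le\rho\ln\frac1a\le x\Big(1-\frac xc\Big)\ln n+1\le\Big(1-\frac1c\Big)\ln n+1.$$

Theorem 3.1(ii) now gives the upper bound.

For the lower bound, take the Mallows model considered in [10], with $\pi_\sigma$ proportional to $f^{\operatorname{dist}(\sigma,\mathrm{id})}$. Its normalizing constant is at least $1$. The classical identity $\sum_\sigma y^{\operatorname{dist}(\sigma,\mathrm{id})}=\prod_{i=1}^{n-1}(1+iy)$ gives

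$$\alpha(\pi,u)\le\sum_\sigma\pi_\sigma^{1/c}u_\sigma^{1-1/c}\le(n!)^{-(1-1/c)}\prod_{i=1}^{n-1}\Big(1+\frac in\Big)\le2^n(n!)^{-(1-1/c)}.\quad\square$$

*Remark* 3.4. The usual example with two modes shows why the target has to be modified. On $\{0,1\}^n$ with $n$ odd, let $|x|$ be the number of ones and

$$\pi_x=\frac{g^{|x|}+g^{n-|x|}}{2(1+g)^n}.$$

This target is admissible. The set $A=\{|x|<n/2\}$ has mass $\frac12$, while the layer $|x|=(n-1)/2$ has mass at most $\sqrt g\cosh(\beta/2)^{-n}$.

Start a chain from $\pi(\cdot\mid A)$, and suppose that each step preserves $\pi$ and changes at most one coordinate. Its law always remains below $2\pi$, so it leaves $A$ within $k$ steps with probability at most $2k\sqrt g\cosh(\beta/2)^{-n}$. Since $\cosh(\beta/2)\ge\cosh^2(\beta/4)\ge\mathrm e^{2\kappa_2}$, the worst-case mixing time of the unmodified hybrid chain is at least the square of the optimal cost, up to polynomial factors.

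For numerical values, take $f=\frac12$. The table gives the base of the exponential growth in $n$.

| | $\{0,1\}^n$ | $\mathbb S_n$ |
|---|---|---|
| The bound (1.1) from [10] | $1.5$ | $2$ |
| Optimal cost over all algorithms | $1.0146\ldots$ | between $1.0037\ldots$ and $1.0150\ldots$ |

On $\{0,1\}^n$, Remark 3.4 gives a base of at least $1.0606\ldots$ for the unmodified chain.

We have not determined the exponential rate of $\omega$ on $\mathbb S_n$ for fixed $f$. Whatever its value, Theorem 2.4 and Remark 2.5(a) show that the hybrid chain, run on the mixture, comes within a polynomial factor of the best worst-case cost.

## REFERENCES

[1] H. Chernoff, *A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations.* Ann. Math. Statist. **23** (1952), 493–507.

[2] M. Erbar and M. Fathi, *Poincaré, modified logarithmic Sobolev and isoperimetric inequalities for Markov chains with non-negative Ricci curvature.* arXiv:1612.00514.

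[3] J. Gaitonde and E. Mossel, *Comparison theorems for the mixing times of systematic and random scan dynamics.* arXiv:2410.11136.

[4] A. Göbel, J. Liu, P. Manurangsi, and M. Pappik, *Perfect sampling from rapid mixing.* Preprint, 2024.

[5] Y. He and C. Zhang, *On the query complexity of sampling from non-log-concave distributions.* arXiv:2502.06200.

[6] T. Hesterberg, *Weighted average importance sampling and defensive mixture distributions.* Technometrics **37** (1995), 185–194.

[7] D. Holzmüller and F. Bach, *Convergence rates for non-log-concave sampling and log-partition estimation.* J. Mach. Learn. Res. **26** (2025); arXiv:2303.03237.

[8] D.A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd Edition. American Mathematical Society, Providence, RI, 2017.

[9] E. Milman, *On the role of convexity in isoperimetry, spectral gap and concentration.* Invent. Math. **177** (2009), 1–43.

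[10] U. Păun, *A hybrid Metropolis-Hastings chain.* Rev. Roumaine Math. Pures Appl. **56** (2011), 207–228.

[11] G. Petridis, *New proofs of Plünnecke-type estimates for product sets in groups.* Combinatorica **32** (2012), 721–733.

[12] H. Plünnecke, *Eine zahlentheoretische Anwendung der Graphentheorie.* J. Reine Angew. Math. **243** (1970), 171–183.

[13] M. Santha and U.V. Vazirani, *Generating quasi-random sequences from semi-random sources.* J. Comput. System Sci. **33** (1986), 75–87.

[14] *The dimension-free query complexity of exact Gaussian tilting.* Preprint, 2026; arXiv:2612.35381.
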